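# ADMISSIBLE FORMAL POSTERIORS IN EVERY DIMENSION: THE EXCEPTIONAL ROLE OF KULLBACK–LEIBLER LOSS

Claude

*Autonomous unpublished manuscript*

Gatsonis (1984) treated the posterior under an unknown prior as a quantity to be estimated. For a location parameter in $R^n$ and squared $L_2$ loss, he found that the uniform prior posterior is inadmissible when $n\ge3$. We show that, among divergence losses, this Stein effect is exceptional. Let the loss be a power divergence, or a $\phi$-divergence with $\phi(t)=O(t\log t)$ at infinity and at most polynomial growth at zero. In every location family with enough moments, the uniform prior posterior is inadmissible over all prior densities if and only if $n\ge3$ and the loss is Kullback–Leibler. For Hellinger, total variation and chi-square loss it remains admissible when the true prior is known to be as nearly uniform, locally, as one pleases. These facts follow from an admissibility theorem for general models and improper priors of polynomial growth, which needs a moment condition but no recurrence condition. A similar theorem holds for metric losses dominated by the chi distance.

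*Key words and phrases.* Improper priors, formal posteriors, admissibility, Stein phenomenon, $\phi$-divergence, stable estimation.

## 1. Introduction.

A common defence of an improper prior is that its posterior approximates the one a fully specified prior would have given (Edwards, Lindman and Savage, 1963). Gatsonis (1984) turned this defence into a decision problem. The state of nature is a prior $\pi$, the estimand is its posterior $Q_\pi(\cdot\mid X)$, and the loss is averaged over the marginal law of $X$. With squared $L_2$ loss and under regularity conditions, he showed that the uniform prior posterior of a location parameter is admissible for $n\le2$ and inadmissible for $n\ge3$. He read this as evidence against uniform priors in higher dimensions.

Related problems have produced the same boundary. Brown (1971) and Eaton (1992) connect admissibility with the recurrence of a Markov process; see also Eaton, Hobert, Jones and Lai (2008). For normal predictive densities a Stein effect occurs under Kullback–Leibler loss (Komaki, 2001; Brown, George and Xu, 2008), squared $L_2$ loss (Kubokawa, Marchand and Strawderman, 2015) and power divergences, Hellinger included (Ghosh, Mergel and Datta, 2008). Takanashi and McAlinn (2026) pursue the connection with recurrence for infinitely divisible models. One would therefore expect Gatsonis's conclusion to be insensitive to the way the two posteriors are compared.

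It is not. We consider the $\phi$-divergences of Csiszár (1967), which do not depend on the parametrization. Our main result, Theorem 3.1, concerns a general model and an improper prior of polynomial growth. Under a moment condition on the model and a growth condition on $\phi$, the formal posterior is admissible among probability densities whenever $\phi$ satisfies a nondegeneracy condition (D). The dimension is arbitrary, and Eaton's Markov chain may be transient. Over the class of all prior densities, (D) excludes only Kullback–Leibler loss and an explicit family of logarithmic generators, which we leave undecided. For the usual divergences, the true prior may even be assumed to satisfy a stable estimation bound with an arbitrarily small constant.

Theorem 3.2 is a counterpart for metrics. For one observation from a bounded location density with enough moments, it shows that the Stein effect also disappears if Gatsonis's $L_2$ distance is not squared.

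Section 4 describes where the effect survives. It occurs for Hellinger loss in the normal case if the prior is known to be conjugate (Theorem 4.1). Over all prior densities it characterizes Kullback–Leibler loss, under the conditions given in the abstract (Theorem 4.2). It can also be restored by heavy tails, and Theorem 4.3 gives a loss for which our moment exponent is sharp.

Squared $L_2$ loss and Kullback–Leibler loss are Bregman divergences, and the latter is the only $\phi$-divergence of this kind on probability distributions (see Amari, 2009). For Bregman losses, risk differences are linear in $\pi$, so a random prior acts like a single prior. For other losses, random priors give the method of Blyth (1951) more room. We use priors with small, rapid oscillations, described by their local distributions in the manner of Young (1969). The new ingredient is a cycle of such distributions, similar to a Carnot cycle, along which the prior decays to zero while the gain from shrinkage cancels to any prescribed order. Approximation of formal posteriors by proper ones, as in Stein (1965) and Stone (1970), would not suffice: for a normal mean it is possible in every dimension under Kullback–Leibler loss too.

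## 2. Definitions and preliminary results.

Let $X$ have density $p(x\mid\theta)$, with $\theta$ in an open subset of $R^n$. Let $\nu$ be a possibly improper prior having a Lebesgue density. We assume that the marginal measure $M$ of $X$ is $\sigma$-finite, and denote the formal posterior density by $\bar\delta(\theta\mid x)$. Write $E_x$ for expectation over $\theta$ under $\bar\delta(\cdot\mid x)$, and $E_\theta$ for expectation over $X$. For $h(\theta,x)\ge0$,

$$\int E_x h\,dM=\int E_\theta h\,d\nu .\tag{2.1}$$

A procedure $\delta(\theta\mid x)$ is a jointly measurable function which is a probability density in $\theta$. Procedures that agree almost everywhere are identified.

Let $\phi\ge0$ be convex on $(0,\infty)$, with $\phi(1)=0$ and $\phi\not\equiv0$. Put $\Phi(t,s)=s\phi(t/s)$, extended to $[0,\infty)^2$ by lower semicontinuity, and $\phi(0)=\phi(0+)$. The loss is

$$\int\Phi\big(Q_\pi(\theta\mid x),\delta(\theta\mid x)\big)\,d\theta ,$$

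and $R(\pi,\delta)$ is its expectation under the marginal law of $X$ given $\pi$. A procedure is admissible over a class $\Pi$ if no other has risk at most as large throughout $\Pi$ and smaller somewhere in $\Pi$.

We call $\phi$ *Kullback–Leibler* if $\phi''(t)\propto1/t$. The *power divergences* have $\phi''(t)\propto t^\gamma$; they include squared Hellinger distance, both chi-square divergences and reverse Kullback–Leibler. Total variation has $\phi(t)=|t-1|$.

Fix a continuous function $\rho(\theta)\ge0$ and a statistic $T(x)\ge0$. We shall use the following conditions, in which $d,k>0$ and $p\ge1$.

(A1) $\nu\{\rho\le K\}\le CK^d$ for all $K\ge1$.

(A2) $\sup_\theta E_\theta|T(X)-\rho(\theta)|^k<\infty$.

(A3) $\phi(t)\le C(t^p+t^{1-p})$ for all $t>0$.

Set $p^*=p+\sqrt{p(p-1)}$. Bounded divergences have $p=p^*=1$. For Kullback–Leibler loss and its reverse, $p^*$ can be taken arbitrarily close to 1.

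For $0<\varepsilon\le\infty$, let $\Pi_\varepsilon$ consist of the proper priors $\pi\propto g\nu$, with $g$ positive and piecewise continuous, such that

$$|\log g(\theta)-\log g(\theta')|\le\varepsilon\big(1+|\rho(\theta)-\rho(\theta')|\big)\quad\text{for all }\theta,\theta' .\tag{2.2}$$

For small $\varepsilon$ this is a form of the stable estimation hypothesis: $g$ is nearly constant locally, and is not very much larger elsewhere. For $\varepsilon=\infty$ the bound is void.

Put $m_g(x)=E_xg$, $r=\delta/\bar\delta$ on $\{\bar\delta>0\}$, and $\sigma(x)=1-E_xr\ge0$. Up to the factor $\int g\,d\nu$, the risk is

$$R(g,\delta)=\int\big[E_x\Phi(g,m_gr)+\phi(0)m_g\sigma\big]\,dM ,\tag{2.3}$$

with $\infty\cdot0=0$.

Let $u$ be the nonnegative measure $t\,\phi''(dt)$, and let $D=t\,d/dt$ act on distributions. Write $I_\varepsilon=(e^{-\varepsilon/2},e^{\varepsilon/2})$. Our condition on the loss is:

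(D) On $I_\varepsilon$, $Du$ is not zero, and no finite linear combination of $Du,D^2u,\dots$ equals the constant 1.

**PROPOSITION 2.1.** (a) *Condition* (D) *holds for every $\varepsilon$ for total variation and for each power divergence other than Kullback–Leibler. It is unaffected by adding a Kullback–Leibler term to $\phi$.*

(b) *If $\phi$ is not Kullback–Leibler and $\phi(t)=O(t\log t)$ as $t\to\infty$, then* (D) *holds for $\varepsilon=\infty$. If $\phi$ is also real analytic, it holds for every $\varepsilon$.*

**PROOF.** For total variation, $u$ is a point mass at 1. For a power divergence, $D^ju\propto(\gamma+1)^jt^{\gamma+1}$. A Kullback–Leibler term adds a constant to $u$. This gives (a).

In (b), $Du\ne0$ by hypothesis. Since $\phi'_+(t)\le\phi(2t)/t=O(\log t)$, we have $\phi''([1,e^V])=O(V)$. Take $\chi\in C_c^\infty(0,1)$ with integral 1, and let $\kappa_V(t)=t^{-1}\chi(V^{-1}\log t)$. Then $\langle1,\kappa_V\rangle=V$, whereas for $j\ge1$,

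$$\langle D^ju,\kappa_V\rangle=(-V)^{-j}\int\chi^{(j)}(V^{-1}\log t)\,\phi''(dt)=O(1).$$

Letting $V\to\infty$ proves (D) on $(0,\infty)$. For analytic $\phi$, an identity on $I_\varepsilon$ would extend to $(0,\infty)$. □

**REMARK.** If $\phi$ is not Kullback–Leibler and (D) fails for $\varepsilon=\infty$, then $u$ solves a linear differential equation with constant coefficients in $\log t$. It is then a finite combination of terms $t^z\log^jt$, $z$ complex, including one with $z=0$ and $j\ge1$. An example is $t\phi''(t)=1+\log^2t$. These are the logarithmic generators that we do not treat.

Let $\psi(t)=\phi(t)-t\phi'_+(t)$. This function is nonincreasing, and $d\psi=-u$. For a possibly signed $q\in C_c^\infty(0,\infty)$, define

$$\Phi[q](s)=\int\Phi(t,s)q(t)\,dt,\qquad \Psi[q](s)=s\,\Phi[q]'(s)=\int s\,\psi(t/s)q(t)\,dt .$$

The substitution $t\mapsto st$ shows that both are smooth in $s>0$, even if $\phi$ is not. Integration by parts gives, for $q,\kappa\in C_c^\infty(0,\infty)$,

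$$\Phi[q]''(s)=\int t\,q(st)\,u(dt),\qquad \Psi[\kappa'](s)=s\int\kappa(st)\,u(dt).\tag{2.4}$$

Hence

$$(s\,d/ds)^j\,\Psi[\kappa'](s)\big|_{s=1}=(-1)^j\langle D^ju,\kappa\rangle.\tag{2.5}$$

We also need slowly decreasing weights. Given $a\ge1$ with $k>ad$, fix $A>d$ with $aA\le k$, an integer $N\ge k$, and $\lambda>0$. For $K\ge1$ define $w,Y$ (functions of $\theta$) and $w_0,Y_0$ (functions of $x$) by

$$w=(1+\rho/K)^{-A}=e^{-\lambda Y},\qquad w_0=(1+T/K)^{-A}=e^{-\lambda Y_0}.$$

Put

$$\omega=w/w_0,\qquad\Delta=\min(1,|Y-Y_0|),\qquad v(x)=E_x\big[\Delta^N(\omega^a+\omega^{1-a})\big].$$

From now on, $c$ and $C$ are positive constants independent of $K$, $x$ and $\theta$.

**PROPOSITION 2.2.** *Under* (A1) *and* (A2),

$$\int w\,d\nu+\int w_0\,dM\le CK^d,\qquad\int w_0v\,dM\le CK^{d-k}.$$

*Also $E_x\omega^b\le C(1+v)$ for $1-a\le b\le a$.*

**PROOF.** Summing (A1) over dyadic shells gives $\int w\,d\nu\le CK^d$. With $z=|T-\rho|/K$ we have $\omega^{\pm1}\le(1+z)^A$ and $\Delta\le C\min(1,z)$. Therefore $w_0\le w(1+z)^A$ and

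$$w_0\Delta^N(\omega^a+\omega^{1-a})\le Cw\min(1,z)^N(1+z)^{aA}\le Cwz^k .$$

Now use (2.1) and (A2). For the last assertion, $\omega^b\le\omega^a+\omega^{1-a}$ everywhere, and $\omega^{\pm1}\le e^\lambda$ where $\Delta<1$. □

## 3. Admissibility.

### (I) Divergence losses.

**THEOREM 3.1.** *Let $0<\varepsilon\le\infty$. Assume* (D), *and* (A1)–(A3) *with $k>p^*d$. If $R(\pi,\delta)\le R(\pi,\bar\delta)$ for all $\pi\in\Pi_\varepsilon$, then $\delta=\bar\delta$. Hence $\bar\delta$ is admissible over every class of priors absolutely continuous with respect to $\nu$ that contains $\Pi_\varepsilon$.*

The proof rests on three lemmas. The first constructs the cycle, the second realizes it by priors, and the third shows that $\bar\delta$ is nearly Bayes when the phase of the cycle is random. Take $a=p^*$, and fix $A$ and $N$ as in Section 2. A dot denotes differentiation in $y$.

**LEMMA 3.1.** *There exist $\lambda>0$ and probability densities $q_y(t)$, $y\in R$, smooth in $(y,t)$ and each positive exactly on an interval, with means $\ell(y)$, such that:*

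(a) *$q_{y+1}(t)=e^\lambda q_y(e^\lambda t)$, and the sets $e^{\lambda y}\operatorname{supp}q_y$ lie in one compact subset of $I_\varepsilon$.*

(b) *The function $e^{\lambda y}\Psi[\dot q_y](\ell(y))$ has period 1 and integral zero over a period.*

(c) *At each $y$, either all derivatives of $\ell$ vanish, or the first $N$ derivatives of $s\mapsto\Psi[\dot q_y](s)$ vanish at $s=\ell(y)$.*

(d) *For some $\eta>0$, $\Phi[q_y]''(s)\ge ce^{\lambda y}$ whenever $|s/\ell(y)-1|\le\eta$.*

**PROOF.** By (D) and finite dimensional linear algebra, there are $\kappa,\zeta\in C_c^\infty(I_\varepsilon)$ with

$$\int\kappa=1,\quad\langle D^ju,\kappa\rangle=0\ \ (1\le j\le N),\qquad\int\zeta=0,\quad\langle Du,\zeta\rangle\ne0 .$$

The function $\kappa_l(t)=-l^{-2}\kappa'(t/l)$ has integral 0 and first moment 1, and $\Psi[\kappa_l](s)=\Psi[\kappa_1](s/l)$. Thus $\Psi[\kappa_l](l)$ is a real number $c_0$ independent of $l$. By (2.5), the first $N$ derivatives of $\Psi[\kappa_l]$ vanish at $s=l$. The function $\zeta'$ has integral 0 and first moment 0, and $G=\Psi[\zeta']$ satisfies $G'(1)\ne0$.

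Choose a compact interval $J\subset I_\varepsilon$ whose interior contains 1 and the supports of $\kappa$ and $\zeta$. Choose a probability density $q_0\in C_c^\infty(I_\varepsilon)$ of mean 1, positive exactly on an open interval containing $J$. Put

$$q^{l,b}=q_0+\int_1^l\kappa_s\,ds+b\zeta' .$$

There are a small interval $V$ around 1 and a number $b_0>0$ such that, for $l\in V$ and $|b|\le b_0$, the function $q^{l,b}$ equals $q_0$ off $J$ and is at least $c$ on $J$. It is then a probability density of mean $l$. Fix $l_1\in V$ with $G(l_1)\ne G(1)$.

For small $\lambda\ge0$, let $q_y$, $0\le y\le1$, run through five legs:

$$q^{1,0}\to q^{1,b}\to q^{l_1,b}\to q^{l_1,0}\to q^{e^{-\lambda},0}\to e^\lambda q_0(e^\lambda\,\cdot).$$

Legs 1, 3 and 5 interpolate the densities linearly, and keep the mean fixed. Legs 2 and 4 interpolate the parameter $l$ linearly. Each leg takes time $1/5$ and is traversed using a fixed smooth time change that is constant near its ends. Extend $q_y$ to all real $y$ by the relation in (a).

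For small $\lambda$, (a) holds. Periodicity in (b) follows from the homogeneity of $\Phi$. On legs 2 and 4, $\dot q_y=\dot\ell(y)\kappa_{\ell(y)}$, and on the other legs $\ell$ is constant. This gives (c).

The integral in (b), say $W(b,\lambda)$, is continuous in $(b,\lambda)$. When $\lambda=0$ the fifth leg is stationary, so

$$W(b,0)=bG(1)+c_0(l_1-1)-bG(l_1)+c_0(1-l_1)=b\,[G(1)-G(l_1)].$$

For small $\lambda>0$, therefore, $W(b_0,\lambda)$ and $W(-b_0,\lambda)$ have opposite signs. Fix such a $\lambda$, and choose $b$ with $W(b,\lambda)=0$.

Finally, $u(\operatorname{supp}\zeta)>0$ because $\langle Du,\zeta\rangle\ne0$. If $V$, $\lambda$ and $\eta$ were chosen small, then for $0\le y\le1$ and $|s/\ell(y)-1|\le\eta$ we have $q_y\ge c$ on $J$ and $s\operatorname{supp}\zeta\subset J$. So (2.4) gives (d) for these $y$, and scaling gives it for all $y$. □

Use this $\lambda$ in the definitions of $Y$ and $Y_0$. For $0\le\tau\le1$ put

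$$m_\tau(x)=E_x\,\ell(Y+\tau),\qquad B_\tau(x,\delta)=E_x\,\Phi[q_{Y+\tau}](m_\tau r)+\phi(0)m_\tau\sigma\ \ge0 .$$

**LEMMA 3.2.** *We have $B_\tau(x,\bar\delta)\le Cw_0(1+v)$. If $\delta$ is as in Theorem 3.1 and $K\ge\max(1,A/\varepsilon)$, then*

$$\int B_\tau(x,\delta)\,dM\le\int B_\tau(x,\bar\delta)\,dM<\infty .\tag{3.1}$$

**PROOF.** Partition $R^n$ into cubes of side $2^{-j}$, and attach independent uniform variables on $(0,1)$ to the cubes. Let $g_j(\theta)$ be the quantile of $q_{Y(\theta)+\tau}$ at the variable attached to the cube containing $\theta$. Every realization is continuous on each cube. By Lemma 3.1(a), $e^{\lambda\tau}g_j/w$ lies in a fixed compact subset of $I_\varepsilon$. Hence $cw\le g_j\le Cw$, and $g_j$ satisfies (2.2) when $K\ge A/\varepsilon$. In that case $R(g_j,\delta)\le R(g_j,\bar\delta)$.

For fixed $\theta$, the random variable $g_j(\theta)$ has density $q_{Y+\tau}$. For fixed $x$, the random variable $m_{g_j}(x)$ has mean $m_\tau(x)$. By independence, its variance is at most $C$ times the largest $\bar\delta(\cdot\mid x)$-probability of a cube, which tends to zero. Thus $(g_j(\theta),m_{g_j}(x))$ converges in law to $(\xi,m_\tau(x))$, where $\xi$ has density $q_{Y+\tau}$. Write $\mathbb E$ for expectation over the uniform variables. By (2.3), lower semicontinuity and Fatou's lemma,

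$$\int B_\tau(x,\delta)\,dM\le\liminf_j\mathbb E\,R(g_j,\delta).$$

Let $\bar w=E_xw$. By (A3), both $\Phi(g_j,m_{g_j})$ and $\Phi[q_{Y+\tau}](m_\tau)$ are at most

$$U=C(w^p\bar w^{1-p}+\bar w^pw^{1-p}).$$

Jensen's inequality gives $E_xU\le Cw_0\,E_x\omega^p\,E_x\omega^{1-p}$. For $p>1$, the number $a=p^*$ satisfies $p/a+(p-1)/(a-1)=1$. By Proposition 2.2,

$$E_x\omega^p\,E_x\omega^{1-p}\le(E_x\omega^a)^{p/a}(E_x\omega^{1-a})^{(p-1)/(a-1)}\le C(1+v).$$

For $p=1$ the final bound is immediate. So $E_xU\le Cw_0(1+v)$, which is $M$-integrable. Dominated convergence now gives $\mathbb E\,R(g_j,\bar\delta)\to\int B_\tau(x,\bar\delta)\,dM$, and (3.1) follows. □

Let $H(r)=\min(|r-1|,|r-1|^2)$.

**LEMMA 3.3.** *There is a $\beta\in(0,1)$, independent of $K$, such that every procedure $\delta$ satisfies, for almost all $x$,*

$$\int_0^1e^{\lambda\tau}\big[B_\tau(x,\delta)-B_\tau(x,\bar\delta)\big]d\tau\ \ge\ cw_0\,1_{\{v\le\beta^N\}}E_x\big[H(r)1_{\{\Delta\le\beta\}}\big]-Cw_0v .\tag{3.2}$$

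**PROOF.** If $v(x)>\beta^N$, use $B_\tau(x,\delta)\ge0$ and the first bound of Lemma 3.2. So fix $x$ with $v(x)\le\beta^N$, and define

$$F(y,r)=\int_0^1e^{\lambda\tau}\Phi[q_{y+\tau}](m_\tau r)\,d\tau,\qquad S(y)=\frac{\partial F}{\partial r}(y,1)=\int_0^1e^{\lambda\tau}\Psi[q_{y+\tau}](m_\tau)\,d\tau .$$

Put $S_0=S(Y_0)$, $\bar m=\int_0^1e^{\lambda\tau}m_\tau\,d\tau$ and

$$\Gamma=F(Y,r)-F(Y,1)-S_0(r-1).$$

Since $E_x(r-1)=-\sigma$, the left side of (3.2) equals

$$E_x\Gamma+\big(\phi(0)\bar m-S_0\big)\sigma .\tag{3.3}$$

The constants in Steps 1 and 2 do not depend on $\beta$, which will be taken small.

*Step 1: $S$ is nearly constant near $Y_0$.* The function $e^{\lambda y}\ell(y)$ is smooth, positive and periodic. Hence

$$|\ell(y'')/\ell(y')-1|\le C\min(1,|y''-y'|)^j\big(1+e^{-\lambda(y''-y')}\big)$$

holds always with $j=1$, and with $j=N$ if all derivatives of $\ell$ vanish at $y'$.

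Let $|y-Y_0|\le h\le\beta$, and take $y'=y+\tau$ and $y''=Y+\tau$. The right side is at most $C(\Delta+h)^j(1+\omega)$. We have $E_x(1+\omega)\le C$ and $E_x[(\Delta+h)^N(1+\omega)]\le C(h^N+v)$. Hölder's inequality therefore gives

$$|m_\tau/\ell(y+\tau)-1|\le C(h^N+v)^{1/N}\le C\beta .\tag{3.4}$$

If all derivatives of $\ell$ vanish at $y+\tau$, the bound improves to $C(h^N+v)$.

By scaling, the $j$th derivative of $\Psi[\dot q_{y+\tau}]$ is $O(w_0^{1-j})$ for $s/\ell(y+\tau)\in[\frac12,2]$. In the first case of Lemma 3.1(c), use the improved bound and the mean value theorem. In the second, use (3.4) and Taylor's theorem. Either way,

$$\big|\Psi[\dot q_{y+\tau}](m_\tau)-\Psi[\dot q_{y+\tau}](\ell(y+\tau))\big|\le Cw_0(h^N+v).$$

Integrate against $e^{\lambda\tau}d\tau$. The second term integrates to zero by Lemma 3.1(b), so $|S'(y)|\le Cw_0(h^N+v)$. Consequently

$$|S(Y)-S_0|\le Cw_0(\Delta^N+v)\qquad\text{when }\Delta\le\beta .\tag{3.5}$$

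*Step 2: the region $\Delta\le\beta$.* By (3.4) and Lemma 3.1(d), $\partial^2F(Y,r)/\partial r^2\ge cw_0$ on a fixed interval around $r=1$. As $F$ is convex in $r$, there is a $c_1>0$ such that, for all $r\ge0$,

$$F(Y,r)-F(Y,1)-S(Y)(r-1)\ge2c_1w_0H(r).$$

Now use (3.5), together with $|r-1|\le1+H(r)$ and $\Delta^N+v\le2\beta^N$. For $\beta$ small enough,

$$\Gamma\ge c_1w_0H(r)-Cw_0(\Delta^N+v).\tag{3.6}$$

Fix such a $\beta$.

*Step 3: the region $\Delta>\beta$.* By (3.4), $cw_0\le m_\tau\le Cw_0$. So there is a constant $t_0>0$ with $t_0\le t/m_\tau\le1/t_0$ on the support of $q_{Y_0+\tau}$. Since $\psi$ is nonincreasing and bounded above by $\phi(0)$,

$$|S_0|\le Cw_0,\qquad S_0\le\psi(t_0)\bar m\le\phi(0)\bar m .$$

In particular, the second term of (3.3) is nonnegative.

The tangent to $\phi$ at $t_0$ gives $\Phi(t,s)\ge\psi(t_0)s+\phi'_+(t_0)t$. Thus $F(Y,r)\ge S_0r-Cw_0\omega$ for every $r\ge0$. By (A3), $F(Y,1)\le Cw_0(\omega^p+\omega^{1-p})$. It follows that, where $\Delta>\beta$,

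$$\Gamma\ge-Cw_0\Delta^N(\omega^a+\omega^{1-a}).\tag{3.7}$$

Insert (3.6) and (3.7) in (3.3), noting that $E_x\Delta^N\le v$. □

**PROOF OF THEOREM 3.1.** Integrate (3.2) with respect to $M$. By Lemma 3.2 and Proposition 2.2, for all large $K$,

$$\int w_0\,1_{\{v\le\beta^N\}}E_x\big[H(r)1_{\{\Delta\le\beta\}}\big]\,dM\le CK^{d-k}.$$

As $K\to\infty$, $w_0\to1$ and $\Delta\to0$ pointwise. Since $\int w_0v\,dM\to0$, we also have $v\to0$ almost everywhere along some sequence of values of $K$. Fatou's lemma yields $\int E_xH(r)\,dM=0$. Hence $r=1$ and $\sigma=0$ almost everywhere. □

**EXAMPLES.** (i) Let $X\sim N(\theta,I)$ and $\nu(d\theta)=(1+|\theta|)^b\,d\theta$, with $b$ any real number. With $\rho=|\theta|$ and $T=|X|$, (A1) holds for some $d$ and (A2) holds for every $k$. The formal posterior is therefore admissible over every $\Pi_\varepsilon$, in every dimension, under total variation, Hellinger, chi-square, Jensen–Shannon, and reverse or symmetrized Kullback–Leibler loss.

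(ii) Let $X_1,\dots,X_n$ be independent Poisson variables with means $\theta_i$, and let $\nu(d\theta)=\prod\theta_i^{b_i-1}d\theta$ with all $b_i>0$. This includes Jeffreys's prior. Take $\rho^2=\sum\theta_i$ and $T^2=\sum X_i$. Then (A1) holds with $d=2\sum b_i$. Condition (A2) holds for every $k$, as one sees from $|T-\rho|\le|T^2-\rho^2|/\rho$ when $\rho\ge1$ and from $|T-\rho|\le T+1$ otherwise. The same conclusions follow.

**REMARKS.** (i) Although many procedures may be admissible over a given class, the theorem can single out one. For the normal mean, with $\nu$ uniform and total variation loss, $\bar\delta$ is the *only* procedure admissible over $\Pi_\varepsilon$ for every $\varepsilon$. Indeed, (2.2) implies that

$$\eta_\varepsilon=\sup_{x,\ \pi\in\Pi_\varepsilon}\|Q_\pi(\cdot\mid x)-\bar\delta(\cdot\mid x)\|_1\to0\qquad(\varepsilon\to0).$$

For small $\varepsilon$, any other $\delta$ is improved by replacing it with $\bar\delta$ wherever $\|\delta-\bar\delta\|_1>3\eta_\varepsilon$.

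(ii) Gatsonis also allowed estimates of total mass less than one. Theorem 3.1 does not cover these, since (3.3) uses unit mass. The next theorem does.

### (II) Metric losses.

Now let the loss be a measurable metric $L$ on an action space that contains the posteriors. Suppose that it is dominated by the chi distance from $\bar\delta$, that is,

$$L\big(Q_\pi(\cdot\mid x),\bar\delta(\cdot\mid x)\big)\le C\big[E_x(g/m_g-1)^2\big]^{1/2}\qquad(\pi\propto g\nu).\tag{3.8}$$

This holds for the Hellinger, total variation, Prohorov and Kolmogorov distances. It also holds for the $L_2$ distance when $\bar\delta$ is bounded.

**THEOREM 3.2.** *Assume* (3.8), *and* (A1)–(A2) *with $k>2d$. Then the conclusion of Theorem 3.1 holds for the loss $L$ and every $\varepsilon>0$.*

**PROOF.** Apply Proposition 2.2 with $a=2$, $\lambda=\min(\varepsilon,\log2)$ and $K$ large. Let

$$g_\tau=\exp\big(\lambda\tau-\lambda\lfloor Y+\tau\rfloor\big),\qquad0\le\tau<1,$$

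let $Q_\tau$ be its posterior, and put $m_\tau=E_xg_\tau$. Since $w\le g_\tau\le e^\lambda w$, these priors lie in $\Pi_\varepsilon$, and $E_xw\le m_\tau\le2E_xw$. By (3.8), $m_\tau L(Q_\tau,\bar\delta)\le Cw_0(1+v)^{1/2}$, which is $M$-integrable.

Fix $x$. For a set of $\tau$ of measure $3/4$, the point $Y_0+\tau$ is at distance at least $1/8$ from the integers. For these $\tau$, $g_\tau$ is constant on $\{\Delta<1/8\}$, so its variance under $E_x$ is at most $Cw_0^2v$. The triangle inequality and (3.8) give

$$m_\tau\big[L(Q_\tau,\delta)-L(Q_\tau,\bar\delta)\big]\ge m_\tau L(\delta,\bar\delta)-Cw_0\sqrt v .$$

For the remaining $\tau$, the left side is at least $-m_\tau L(\delta,\bar\delta)$. If $\delta$ is at least as good as $\bar\delta$ on $\Pi_\varepsilon$, integration over $\tau$ and $x$ and the Cauchy–Schwarz inequality give

$$\frac14\int(E_xw)\,L(\delta,\bar\delta)\,dM\le C\int w_0\sqrt v\,dM\le CK^{d-k/2}.$$

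Let $K\to\infty$, so that $E_xw\uparrow1$. □

## 4. Inadmissibility.

In this section $X$ is a random sample of fixed size from a density $f(x-\theta)$ on $R^n$, and $X_1$ is its first member. We take $\nu$ to be Lebesgue measure, $\rho=|\theta|$ and $T=|X_1|$. Let $Z$ have density $f$. Then (A1) holds with $d=n$, and (A2) holds if $E|Z|^k<\infty$.

### (I) The normal case.

The priors used in Section 3 vary little, but they may vary quickly. Some richness of the class of priors is essential, as an adaptation of Gatsonis's argument shows.

**THEOREM 4.1.** *Let $X\sim N(\theta,I)$ with $n\ge3$, and let the loss be squared Hellinger distance. Over the class of all nonsingular normal priors, $\bar\delta$ is dominated by $N(X+\gamma(X),I)$, where $\gamma(x)=-x/[2(1+|x|^2)]$.*

**PROOF.** For the prior $N(\mu,B)$ put $G=(I+B)^{-1}$, $y=x-\mu$ and $W=(2I-G)^{-1}$. The true posterior is $N(x-Gy,I-G)$. Its Hellinger affinity with $N(x+\gamma,I)$ is a constant times

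$$\exp\big[-\tfrac14(\gamma+Gy)^TW(\gamma+Gy)\big].$$

Since $e^{-t}\ge1-t$, the gain in expected affinity is at least a positive multiple of

$$-\tilde E\big[\tfrac12\gamma^TWGy+\tfrac14\gamma^TW\gamma\big]=-\tilde E\big[\tfrac12\operatorname{tr}(V\nabla\gamma)+\tfrac14\gamma^TW\gamma\big].$$

Here $y$ is centered normal under $\tilde E$, with precision $P=G+\frac12GWG$. The equality is the identity of Stein (1981), with $V=WGP^{-1}=(2I-G/2)^{-1}$.

The eigenvalues of $V$ lie in $[\frac12,\frac23]$, so $\operatorname{tr}V-2\lambda_{\max}(V)\ge(n-1)/2-2/3\ge1/3$. Also $W\le I$. The displayed quantity is thus at least $(\frac1{12}-\frac1{16})\tilde E(1+|X|^2)^{-1}>0$. □

### (II) The general location parameter case.

**THEOREM 4.2.** *Let $\phi$ satisfy* (A3), *and suppose that it is a power divergence or that $\phi(t)=O(t\log t)$ as $t\to\infty$. Suppose that $E|Z|^k<\infty$ for some $k>p^*n$. Let $\Pi$ be any class of prior densities containing $\Pi_\infty$. Then, for every sample size, $\bar\delta$ is inadmissible over $\Pi$ if and only if $n\ge3$ and $\phi$ is Kullback–Leibler.*

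*If in addition $\phi$ is real analytic, or $\phi(t)=|t-1|$, it suffices that $\Pi$ contain $\Pi_\varepsilon$ for some $\varepsilon>0$.*

**PROOF.** When $\phi$ is not Kullback–Leibler, apply Theorem 3.1 and Proposition 2.1. It remains to treat $\Phi(t,s)=t\log(t/s)-t+s$ with $\Pi\supset\Pi_\varepsilon$, $\varepsilon<\infty$. Here the recurrence ideas of Brown (1971) and Eaton (1992) apply, and we give the details for completeness.

The function $s\mapsto E_x\Phi(g,s)$ is minimized at $s=m_g$. Comparison with $s=g(x_1)$ gives

$$R(g,\bar\delta)\le\iint\Phi\big(g(\theta),g(\theta+z)\big)f(z)\,dz\,d\theta .\tag{4.1}$$

Since $\Phi(t,s)\le t\log^+(t/s)+s$, this is finite for $g=(1+|\theta|/K)^{-n-1}$ whenever $E\log(1+|Z|)<\infty$. For large $K$ this prior lies in $\Pi_\varepsilon$.

Let $n\ge3$. The kernel $Pg(\theta)=E_\theta m_g(X)$ is that of a random walk whose steps have a density. Such a walk is transient (Chung and Fuchs, 1951), so $\sum_{j\ge0}P^j1_B$ is bounded for a ball $B$. Cover $R^n$ by unit balls $B_i$, and put $h=\sum_i2^{-i}1_{B_i}$ and $g=1+\sum_{j\ge0}P^jh$. Then $g$ is bounded, $g\ge1$, and $Pg=g-h<g$. Let $\delta=g\bar\delta/m_g$. As $\log(g/m_g)$ is bounded, Jensen's inequality gives

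$$R(\pi,\delta)=R(\pi,\bar\delta)-\int E_\theta\log\frac{g(\theta)}{m_g(X)}\,d\pi\le R(\pi,\bar\delta)-\int\log\frac g{Pg}\,d\pi .$$

The improvement is strict whenever the risk is finite, so $\bar\delta$ is inadmissible.

Let $n\le2$. Put $b(\theta)=1+\varepsilon^2|\theta|^2/4$ and, for $K\ge2$,

$$h_K=\frac{\log(1+K/b)}{\log(1+K)},\qquad g_K=h_K^2 .$$

Then $g_K$ is integrable, $g_K\le1$, and $g_K\to1$ pointwise. Since $|d\log h_K/d\log b|\le1$, the function $g_K$ satisfies (2.2), and $|\log g_K(\theta)-\log g_K(\theta+z)|\le C\log(2+|z|)$. Moreover,

$$\int|\nabla h_K|^2d\theta\le\frac C{\log^2K}\int\frac{K^2}{(K+b)^2\,b}\,d\theta\le\frac C{\log K}.$$

Hence $\|h_K(\cdot+z)-h_K\|_2^2\to0$ for each $z$. This quantity is also at most $C|z|^n$. For $n=2$ that follows from the last display, and for $n=1$ from the facts that $0\le h_K\le1$ and that $h_K$ has total variation 2.

Insert $\Phi(t,s)\le C(\sqrt t-\sqrt s)^2(1+\log^+(t/s))$ in (4.1). Dominated convergence gives $R(g_K,\bar\delta)\to0$. If $\delta$ is at least as good as $\bar\delta$, Fatou's lemma in (2.3) then yields $\int E_x\Phi(1,r)\,dM=0$. Thus $\delta=\bar\delta$. □

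Our last result shows that a moment condition is needed. For the loss considered, the tail index of the errors determines the critical dimension.

**THEOREM 4.3.** *Let $X$ be a single observation, and suppose that, for some $\alpha>0$,*

$$c(1+|z|)^{-n-\alpha}\le f(z)\le C(1+|z|)^{-n-\alpha}.$$

*Let $\phi(t)=t\log t-t+1+|t-1|$, and let $\Pi$ be a class of prior densities containing some $\Pi_\varepsilon$. Then $\bar\delta$ is admissible if $n<\alpha$ and inadmissible if $n>\alpha$.*

**PROOF.** If $n<\alpha$, use Theorem 3.1 and Proposition 2.1(a), with $n<k<\alpha$ and $p$ close to 1.

Let $n>\alpha$. For $K\ge1$ put

$$b(\theta,x)=\eta(1+|x|)^{-n-\alpha}1_{\{K|\theta|\le|x|\}},\qquad b_*(x)=\int b(\theta,x)\,d\theta\le CK^{-n}(1+|x|)^{-\alpha}.$$

Fix $\eta>0$, independent of $K$, so that $b(\theta,x)\le f(x-\theta)$. Take $K$ large enough that $b_*\le1/2$, and define

$$\delta(\theta\mid x)=(1-b_*(x))f(x-\theta)+b(\theta,x).$$

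Then $r\ge(1-b_*)(1+b/f)$, so $\log r\ge b/(2f)-2b_*$. The total variation part of the loss increases by at most $\|\delta-\bar\delta\|_1\le2b_*$. Hence

$$R(\pi,\delta)\le R(\pi,\bar\delta)-\int\Big[\frac12\int b(\theta,x)\,dx-4E_\theta b_*(X)\Big]\pi(d\theta).$$

Now $\int b(\theta,x)\,dx\ge cK^{-\alpha}(1+|\theta|)^{-\alpha}$. Splitting according to whether $|Z|\le|\theta|/2$ gives $E_\theta b_*(X)\le CK^{-n}(1+|\theta|)^{-\alpha}$. For large $K$ the bracket is therefore positive for all $\theta$. By (4.1) and the boundedness of total variation, some prior in $\Pi_\varepsilon$ gives $\bar\delta$ finite risk. So $\delta$ dominates $\bar\delta$. □
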